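# A NOTE ON TOTAL VARIATION LIMITS FOR PERTURBED EMPIRICAL MEASURES

Claude

*Autonomous unpublished manuscript*

Let $P_n$ be the empirical measure of an i.i.d. sample from a law $P$ on $\mathbb R^k$, and let $\tilde P_n:=\mu_n*P_n$, where the $\mu_n$ are probability measures that may depend on $P$ and on the sample. Let $\theta(P)$ be the largest mass of a part of $P$ which has a density on countably many parallel affine subspaces. We show that, under the condition $\mu_n\xrightarrow{w}\delta_0$, the least possible limit of the total variation distance from $\tilde P_n$ to $P$ is a.s. equal to $1-\theta(P)$. This identifies the laws for which some perturbation satisfies the strong law uniformly over all Borel sets. Dropping the condition $\mu_n\xrightarrow{w}\delta_0$ reduces the limiting distance by at most a factor $e$, and a singular compound Poisson construction attains this factor.

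AMS Subject Classifications: Primary: 60F15, 62G07; Secondary: 11P70, 60G30.

perturbed empirical measures * total variation * singular measures * Freiman's theorem

## 1. Introduction

Consider independent observations $X_1,X_2,\ldots$ from a Borel law $P$ on $\mathbb R^k$, with empirical measures $P_n$. Spreading each observation by the same probability measure $\mu_n$ gives the perturbed empirical measure $\tilde P_n:=\mu_n*P_n$. One usually requires the weak convergence $\mu_n\xrightarrow{w}\delta_0$.

Winter (1973) and Yamato (1973) proved a Glivenko–Cantelli theorem for $\tilde P_n$ when $P$ is a continuous law on the line. Yukich (1989) extended it to bounded classes of functions covered by finitely many continuous brackets of arbitrarily small size. For later uniform limit theorems see van der Vaart (1994), Gaenssler and Rost (2000) and Giné and Nickl (2008). These results restrict the class over which convergence is uniform.

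Yukich allows the $\mu_n$ to be singular, so they can be fitted to the geometry of a singular $P$. One might smooth a Cantor sample with small Cantor measures, for example. This suggests asking when the restriction on the class can be removed. For which $P$ can the $\mu_n$ be chosen so that

$$|\tilde P_n-P|_{\mathscr B}:=\sup_{B\text{ Borel}}|\tilde P_n(B)-P(B)|\to0\quad\text{a.s.},\tag{1.1}$$

and how small can the limit be made for the other $P$?

For discrete $P$ the choice $\mu_n=\delta_0$ gives (1.1), and for absolutely continuous $P$ kernel estimates do (Devroye, 1983). Devroye and Györfi (1990) showed that every estimator is inconsistent in total variation for some singular law. That law depends on the estimator, so their theorem does not apply to perturbations chosen with knowledge of $P$. Indeed, consistent estimators of other kinds exist once a measure dominating the non-atomic part of $P$ is known (Barron, Györfi and van der Meulen, 1992). Saha and Ramdas (2025) repair the kernel estimate in the presence of atoms by treating repeated observations separately. We know of no earlier result determining what convolution can achieve for a given general $P$.

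This note shows that the answer is governed by a single number. A *flat* is an affine subspace $L$ of $\mathbb R^k$, and $\lambda_L$ is Lebesgue measure on $L$ (the unit mass if $L$ is a point). Write $\|\nu\|$ for the total mass of a finite measure $\nu$, and $\nu_{[L]}$ for its absolutely continuous part with respect to $\lambda_L$. The $\lambda_L$ are mutually singular, so only countably many $\nu_{[L]}$ are non-zero.

**Definition 1.1.** For a linear subspace $V$, let $\nu_V$ be the sum of the $\nu_{[L]}$ over all translates $L$ of $V$. Say that $\nu$ is *of type $V$* if $\nu=\nu_V$. Put

$$\theta(P):=\max_V\|P_V\|.$$

Section 4 proves that the best limiting distance under $\mu_n\xrightarrow{w}\delta_0$ is $1-\theta(P)$. Section 5 proves that no probability measures $\mu_n$ give a limit below $(1-\theta(P))/e$, and that the constant $e$ is sharp. The lower bounds hold for all perturbations simultaneously, so they cover every data-dependent choice. Signed and location-dependent kernels are not considered.

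Both bounds come from an ordering of the sample space, constructed in Section 3 from the Balog–Szemerédi–Gowers and Freiman theorems.

## 2. Preliminary results

Write $\nu^t:=\nu*\delta_t$, and let $\alpha\wedge\beta$ be the largest measure below both $\alpha$ and $\beta$. For probability measures,

$$|\alpha-\beta|_{\mathscr B}=1-\|\alpha\wedge\beta\|.$$

Let $V_1,V_2,\ldots$ be the finite or countable, possibly empty, list of subspaces with $P_V\ne0$. Put $Q_l:=P_{V_l}$ and $Q_0:=P-\sum_{l\ge1}Q_l$. (The sum is the component of $P$ in the spine of the measure algebra; see Taylor, 1973.) Translation preserves type, measures of different types are mutually singular, and $Q_0$ is singular to measures of every type. Hence

$$Q_l\perp Q_{l'}^t\qquad\text{for all }l\ne l'\text{ and }t\in\mathbb R^k.\tag{2.1}$$

Let $T_r(z):=P(B(z,r))$, where $B(z,r)$ is the closed ball. We use Besicovitch's theorem (Mattila, 1995, Chapter 2): for Radon measures $\alpha,\beta$, the ratio $\alpha(B(z,r))/\beta(B(z,r))$ converges $\beta$-a.e., as $r\downarrow0$, to the density of the absolutely continuous part of $\alpha$. It shows that for each $t$,

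$$\lim_{r\downarrow0}T_r(z-t)/T_r(z)\in(0,\infty)\qquad\text{for }(P\wedge P^t)\text{-a.e. }z.\tag{2.2}$$

It also lets us partition $\mathbb R^k$ into Borel sets $S_0,S_1,\ldots$ with $P|_{S_l}=Q_l$ and

$$\lim_{r\downarrow0}r^{-\dim V_l}T_r(z)\in(0,\infty)\qquad\text{for every }z\in S_l,\ l\ge1,\tag{2.3}$$

the exceptional null sets being placed in $S_0$.

**Lemma 2.1.** *If finite measures satisfy $\alpha_n\xrightarrow{w}\alpha$ and $\beta_n\xrightarrow{w}\beta$, then $\limsup\|\alpha_n\wedge\beta_n\|\le\|\alpha\wedge\beta\|$.*

**Proof.** The quantity $\|\alpha\wedge\beta\|$ is the infimum of $\int f\,\mathrm d\alpha+\int(1-f)\,\mathrm d\beta$ over continuous $f$ with $0\le f\le1$. □

The positive half of our problem is a routine extension of Devroye's theorem.

**Proposition 2.2.** *Let $V$ have dimension $m$, and let $\mu_n$ be uniform on $V\cap B(0,h_n)$, where $h_n\to0$ and $nh_n^m\to\infty$. Then*

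$$\limsup|\tilde P_n-P|_{\mathscr B}\le1-\|P_V\|\quad a.s.$$

**Proof.** For a translate $L$ of $V$, choose $C\subset L$ with $P|_C=P_{[L]}$. Let $f$ and $f_n$ be the $\lambda_L$-densities of $P_{[L]}$ and $\mu_n*(P_n|_C)$. At each Lebesgue point $z$ of $f$ we have $\mathbb Ef_n(z)\to f(z)$ and $\operatorname{Var}f_n(z)=O(1/(nh_n^m))$. Dominated convergence gives $\mathbb E\int\min(f_n,f)\,\mathrm d\lambda_L\to\|P_{[L]}\|$. Summing over $L$ yields $\liminf\mathbb E\|\tilde P_n\wedge P\|\ge\|P_V\|$.

Changing one observation changes $\|\tilde P_n\wedge P\|$ by at most $1/n$. By McDiarmid's (1989) inequality, this variable differs from its mean by more than $t$ with probability at most $2e^{-2nt^2}$. Now apply the Borel–Cantelli lemma. □

## 3. Additive structure and a rank function

For $\tilde P_n$ to overlap $P$, a part of $\mu_n$ must fit under $P$ after translation by many different observations. The next theorem says that such a part carries each of these observations to points of strictly higher rank. Ties are possible only inside the sets $S_l$, $l\ge1$.

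**Theorem 3.1.** *For every law $P$ there are a bounded Borel function $u:\mathbb R^k\to\mathbb R$ and a countable set $\mathscr T\subset\mathbb R$ with the following properties, where $s\lhd s'$ means that $s<s'$ or $s=s'\in\mathscr T$.*

(a) *$0<P\{u=s\}\le\theta(P)$ for each $s\in\mathscr T$.*

(b) *For each $t$, $u(z-t)=u(z)$ for $(P\wedge P^t)$-a.e. $z$.*

(c) *For $P\otimes P$-a.e. $(x,x')$, we have $u(x)\lhd u(z)$ for $(P\wedge P^{x-x'})$-a.e. $z$.*

The closest relatives of this statement are the Mackey–Weil theorem on quasi-invariant measures (Mackey, 1957) and a lemma of Host (1991). Host's lemma excludes singular continuous marginals on the circle when all three pairs among $x$, $y$, $x+y$ have laws dominated by product measures. In our problem one of the three pairs is uncontrolled, and singular continuous laws do occur (Theorem 5.2). The passage from measures to level sets used below is familiar from entropy versions of Freiman's theorem (Tao, 2010).

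We shall use the theorem in the following form.

**Corollary 3.2.** *With probability one the following holds for every $n$, every probability measure $\mu$, and all measures $\rho_1,\ldots,\rho_n\le\mu$ with $\rho_i^{X_i}\ll P$. There is a Borel function $v$ such that*

$$u(X_i+y)=v(y)\quad\text{for }\rho_i\text{-a.e. }y,\quad i\le n,\tag{3.1}$$

$$\sum_{i\le n}\rho_i\{y:\ u(X_i)\lhd v(y)\text{ fails}\}\le1.\tag{3.2}$$

**Proof.** Almost surely (c) applies to all pairs $(X_i,X_j)$, $i\ne j$. Let $E_i:=\{\mathrm d\rho_i/\mathrm d\mu>0\}$. Put $v(y):=u(X_i+y)$ for the least $i$ with $y\in E_i$, and $v(y):=0$ if there is none.

The translate by $X_i$ of $\mu|_{E_i\cap E_j}$ is absolutely continuous with respect to both $P$ and $P^{X_i-X_j}$, hence with respect to their minimum. By (b) and (c),

$$u(X_i)\lhd u(X_i+y)=u(X_j+y)\qquad\text{for }\mu\text{-a.e. }y\in E_i\cap E_j.$$

This gives (3.1). It also shows that the sets $E_i\cap\{u(X_i)\lhd v\text{ fails}\}$ are disjoint up to $\mu$-null sets, which gives (3.2). □

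### Proof of Theorem 3.1

We need two results on finite subsets of $\mathbb Z^k$. In each, $C$ depends only on $K$.

*Balog–Szemerédi–Gowers theorem* (Tao and Vu, 2006, Theorem 2.29). Suppose that $A,B,D$ have at most $N$ elements each, and that $b-a\in D$ for at least $N^2/K$ pairs $(a,b)\in A\times B$. Then there are $A'\subset A$ and $B'\subset B$ with $|A'|,|B'|\ge N/C$ and $|B'-A'|\le CN$.

*Freiman's theorem* (Tao and Vu, 2006, Chapter 5). If $E\neq\emptyset$ and $|E-E|\le K|E|$, then $E$ is contained in a progression

$$\Big\{g_0+\sum_{i\le m}n_ig_i:\ n_i\in\{0,\ldots,N_i-1\}\Big\}\subset\mathbb Z^k\tag{3.3}$$

with $m\le C$ and $\prod N_i\le C|E|$.

For $\eta>0$ and $a\in\mathbb Z^k$, let $I_a:=\eta a+[0,\eta)^k$.

**Lemma 3.3.** *Let $\alpha,\beta$ be finite measures and $K\ge1$. Suppose that for each $\eta$ in a sequence tending to zero there are $N\ge1$ and sets $A,B,D\subset\mathbb Z^k$, with at most $N$ elements each, such that*

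(i) *$|\eta a|\le K$ for $a\in A\cup B$;*

(ii) *$\alpha(I_a)\ge1/N$ for $a\in A$, and $\beta(I_b)\ge1/N$ for $b\in B$;*

(iii) *$b-a\in D$ for at least $N^2/K$ pairs in $A\times B$.*

*Then $\alpha_V\ne0$ and $\beta_V\ne0$ for some common subspace $V$.*

**Proof.** Constants will not depend on $\eta$. Take $A',B'$ from the first theorem above. Some $t$ has at least $N/C^3$ representations $b-a$ with $a\in A'$, $b\in B'$. Thus $E:=A'\cap(B'-t)$ satisfies

$$E\subset A,\qquad E+t\subset B,\qquad|E|\ge N/C^3,\qquad|E-E|\le CN.$$

By Freiman's theorem, $E$ lies in a progression (3.3) with $m$ bounded and $|E|\ge\gamma\prod N_i$, where $\gamma>0$ is a constant.

We next arrange that the rescaled progression is bounded. Choose one parameter vector $(n_1,\ldots,n_m)$ for each point of $E$. For each $i$, some line in direction $i$ of the parameter box contains at least $\gamma N_i$ chosen vectors. If $\gamma N_i\ge2$, two of these differ by at least $\gamma N_i/2$, so (i) gives $\eta N_i|g_i|\le4K/\gamma$. The other coordinates take fewer than $2/\gamma$ values each. Fix them at values which retain a constant proportion of $E$, and absorb them in $g_0$. We may therefore assume that $|E|\ge cN$, that $\prod N_i\le N/\gamma$, and that all $\eta N_ig_i$ are bounded. By (i), so are $\eta g_0$ and $\eta t$.

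Let $U_\eta$ be the law of $\eta(g_0+\sum n_ig_i)$ when the $n_i$ are independent and uniform. It gives mass at least $\gamma/N$ to each point of $\eta E$. Put $\alpha_\eta:=\sum_a\alpha(I_a)\delta_{\eta a}$, and define $\beta_\eta$ likewise. By (ii), for a constant $c'>0$,

$$\|U_\eta\wedge\alpha_\eta\|\ge c',\qquad\|U_\eta^{\eta t}\wedge\beta_\eta\|\ge c'.\tag{3.4}$$

Pass to a subsequence along which $m$ is constant, each $N_i$ is constant or tends to infinity, and $\eta g_0$, $\eta t$ and the $\eta N_ig_i$ converge. The law of $\eta n_ig_i$ then tends either to a finitely supported law or to the uniform law on a segment. So $U_\eta$ tends weakly to a law $U$ of type $V$, where $V$ is the span of these segments.

Since $\alpha_\eta\xrightarrow{w}\alpha$ and $\beta_\eta\xrightarrow{w}\beta$, Lemma 2.1 and (3.4) show that $U$ is not singular to $\alpha$, and that a translate of $U$ is not singular to $\beta$. □

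Define a measure on triples by

$$\Gamma(\mathrm dx,\mathrm dx',\mathrm dz):=P(\mathrm dx)\,P(\mathrm dx')\,(P\wedge P^{x-x'})(\mathrm dz).$$

The kernel is measurable, since $(P\wedge P^t)(B)$ is the infimum of $P(B\cap C)+P^t(B\setminus C)$ over $C$ in a countable generating algebra. Put $z':=z-x+x'$. Then $\Gamma\le P^{\otimes3}$, and the image of $\Gamma$ under $z'$ is at most $P$.

**Lemma 3.4.** *Suppose that $l\ne l'$ or $l=l'=0$. Then for $0<\varepsilon<1$,*

$$\Gamma\{x\in S_l,\ z\in S_{l'},\ T_r(z)>\varepsilon T_r(x)\}\to0\quad\text{as }r\downarrow0.$$

**Proof.** Suppose that this set has measure at least $2c>0$ along a sequence $r\downarrow0$, $r\le1$. Take $\eta:=r/\sqrt k$, so that the cells have diameter $r$. Let $a,a',b,b'$ index the cells containing $x,x',z,z'$. Since $z-x=z'-x'$,

$$b'\in b-a+a'+H,\qquad H:=\{-1,0,1\}^k.\tag{3.5}$$

Let $p,p',p''$ be the cell masses of $Q_l,Q_{l'},P$, respectively. On $\{x\in S_l,\ z\in S_{l'}\}$, where $\Gamma\le Q_l\otimes P\otimes Q_{l'}$, consider the conditions

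$$\begin{gathered}T_r(z)\le Mp'(b),\qquad T_r(z')\le Mp''(b'),\qquad p''(b')\le Mp(a),\\T_r(z)\le MT_r(z'),\qquad|x|,|z|\le M.\end{gathered}\tag{3.6}$$

Each of the first two fails on a set of measure at most $M^{-1}\sum_bP(I_b+B(0,r))\le C_k/M$. For fixed $x'$ and $z$, (3.5) shows that the third fails on a set of $x$ of $Q_l$-measure at most

$$M^{-1}\sum_a\sum_{h\in H}p''(b-a+a'+h)=3^k/M.$$

By (2.2) and tightness, the last two fail on a set of arbitrarily small measure if $M$ is large and then $r$ is small.

We can therefore fix $M>1$ so that, for all small $r$ in the sequence, the triples in the set of the lemma which also satisfy (3.6) have measure at least $c$. Call them good. For a good triple,

$$\varepsilon p(a)<T_r(z)\le Mp'(b)\le MT_r(z)\le M^3p''(b')\le M^4p(a).$$

Hence $p(a)>0$, and both $p'(b)$ and $p''(b')$ lie in $[p(a)/K,Kp(a)]$, where $K:=M^3/\varepsilon$.

By Fubini's theorem, fix $x'$ so that the good pairs $(x,z)$ have $Q_l\otimes Q_{l'}$-measure at least $c$. For $j\ge0$ let $w_j$ be the measure of those with $K^{-j-1}<p(a)\le K^{-j}$. Then

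$$w_j\le Q_l\{x:K^{-j-1}<p(a)\le K^{-j}\}\cdot Q_{l'}\{z:K^{-j-2}<p'(b)\le K^{-j+1}\}.$$

The two factors have sums over $j$ at most $1$ and $3$. So $\sum_j\sqrt{w_j}\le\sqrt3$, while $\sum_jw_j\ge c$. It follows that $w_j\ge c^2/3$ for some $j$. With $\tau:=K^{-j-2}$, put

$$\begin{aligned}A&:=\{a:p(a)>\tau,\ |\eta a|\le M+1\},\\B&:=\{b:p'(b)>\tau,\ |\eta b|\le M+1\},\\D&:=\{b':p''(b')>\tau\}-a'+H.\end{aligned}$$

Each set has at most $N:=3^k/\tau$ elements. A pair of cells $(a,b)$ contributing to $w_j$ lies in $A\times B$, satisfies $b-a\in D$, and has mass at most $K^5\tau^2$. There are thus at least $c^2/(3K^5\tau^2)$ such pairs, which is a fixed multiple of $N^2$.

Lemma 3.3 now gives a subspace $V$ with $(Q_l)_V\ne0$ and $(Q_{l'})_V\ne0$. This forces $l=l'\ge1$, a contradiction. □

We can now construct $u$. Let $W$ be the set of triples in which $x$ and $z$ do not lie in a common $S_l$ with $l\ge1$. By Lemma 3.4, $T_r(z)/T_r(x)\to0$ in $\Gamma$-measure on $W$. Choose $r_j\downarrow0$ along which the convergence holds a.e. on $W$. For $x,z$ in the support of $P$, write

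$$x\prec z\quad\text{iff}\quad T_{r_j}(z)/T_{r_j}(x)\to0.$$

This relation is Borel, transitive and asymmetric. Put $u_0(z):=P\{x:x\prec z\}$, which is zero off the support.

If $x\prec z$, then $u_0(x)\le u_0(z)$. Moreover, for each $z$ the set $F:=\{x:x\prec z,\ u_0(x)=u_0(z)\}$ is $P$-null. Indeed, if $x\in F$, then $x$ and $z$ have the same predecessors up to a null set, so almost every point of $F$ precedes $x$. Thus $\prec$ has product measure $P(F)^2$ on $F\times F$, whereas asymmetry bounds this measure by $P(F)^2/2$. Since $\Gamma\le P^{\otimes3}$, we obtain

$$u_0(x)<u_0(z)\qquad\Gamma\text{-a.e. on }W.\tag{3.7}$$

Two points have the same predecessors whenever the ratio of their values of $T_r$ has a finite positive limit. By (2.3), $u_0$ therefore has a constant value $s_l$ on $S_l$ for $l\ge1$. By (2.2), $u_0$ has property (b). By (2.1), so does the function $\iota$ equal to $l$ on $S_l$. Order pairs lexicographically and set

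$$u(z):=u_0(z)+\sum\big\{2^{-l}:\ l\ge1,\ (s_l,l)\le(u_0(z),\iota(z))\big\}.$$

This is a strictly increasing function of the pair $(u_0(z),\iota(z))$. So $u$ has property (b), and for $l\ge1$ it takes on $S_l$ a single value which it takes nowhere else. Let $\mathscr T$ be the set of these values. Then (a) holds. Property (c) follows from (3.7) on $W$, and from the definition of $\mathscr T$ off $W$. □

## 4. The strong law over all Borel sets

When $\mu_n\xrightarrow{w}\delta_0$, the mass which overlaps $P$ must stay near the rank at which it started. Together with Corollary 3.2, this gives the exact limit.

**Theorem 4.1.** *Let $P$ be any law on $\mathbb R^k$. With probability one, every sequence of probability measures $\mu_n\xrightarrow{w}\delta_0$ satisfies*

$$\liminf_{n\to\infty}|\mu_n*P_n-P|_{\mathscr B}\ge1-\theta(P).\tag{4.1}$$

*For some non-random sequence $\mu_n\xrightarrow{w}\delta_0$, the distance tends a.s. to $1-\theta(P)$.*

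**Proof.** The second assertion follows from the first and Proposition 2.2.

Fix $\varepsilon>0$. Partition $\mathbb R$ into finitely many Borel sets $J$, each of which is a singleton or has $P\{u\in J\}\le\varepsilon$. Put $C_J:=\{u\in J\}$. Almost surely Corollary 3.2 applies and $P_n|_{C_J}\xrightarrow{w}P|_{C_J}$ for all $J$. Fix such a sample, and any sequence $\mu_n\xrightarrow{w}\delta_0$.

For $J'\ne J$, the measures $\mu_n*(P_n|_{C_{J'}})$ tend weakly to a measure singular to $P|_{C_J}$. By Lemma 2.1,

$$\|\tilde P_n\wedge P\|\le\sum_J\big\|(\mu_n*(P_n|_{C_J}))\wedge P|_{C_J}\big\|+o(1).\tag{4.2}$$

Let $g_J\le1$ be the density of the $J$th minimum with respect to $\mu_n*(P_n|_{C_J})$. For $X_i\in C_J$ put $\rho_i(\mathrm dy):=g_J(X_i+y)\,\mu_n(\mathrm dy)$. Then $\rho_i\le\mu_n$ and $\rho_i^{X_i}\le nP|_{C_J}$, and the sum in (4.2) equals $n^{-1}\sum_i\|\rho_i\|$.

Take $v$ from Corollary 3.2. If $X_i\in C_J$, then $\rho_i$ is carried by $\{v\in J\}$, by (3.1). Hence, by (3.2), the singletons $J=\{s\}$ with $s\notin\mathscr T$ contribute at most $1/n$ in total. Every remaining $J$ has $P(C_J)\le\max(\theta(P),\varepsilon)$, and these contribute at most

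$$\sum_{\text{remaining }J}P_n(C_J)\,\mu_n\{v\in J\}\le\max(\theta(P),\varepsilon)+o(1).$$

Letting $\varepsilon\downarrow0$ along a sequence proves (4.1). □

### Applications

On the line, let $a$ and $b$ be the masses of the discrete and absolutely continuous parts of $P$. The best limit under $\mu_n\xrightarrow{w}\delta_0$ is $1-\max(a,b)$. In particular, if $P$ is singular continuous, the distance tends to one for every such sequence, however it is fitted to $P$ and to the data.

The distance also tends to one for the uniform law on a sphere in $\mathbb R^k$, $k\ge2$. For the uniform law on the boundary of a cube, the best limit is $1-1/k$.

The laws satisfying (1.1) can all be handled by one rule. For $n\ge k+2$, choose a smallest set of indices in $\{1,\ldots,n\}$ whose observations are affinely dependent, breaking ties lexicographically. Let $\hat V_n$ be the linear subspace parallel to their affine hull, and let $\hat\mu_n$ be uniform on $\hat V_n\cap B(0,1/\log n)$.

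**Corollary 4.2.** *The following are equivalent.*

(i) *$P$ is of type $V$ for some $V$.*

(ii) *(1.1) holds for a non-random sequence $\mu_n\xrightarrow{w}\delta_0$.*

(iii) *(1.1) holds for $\mu_n=\hat\mu_n$.*

(iv) *With positive outer probability, $\liminf_n\inf_\mu|\mu*P_n-P|_{\mathscr B}=0$, the infimum being over all probability measures.*

**Proof.** Assume (i), with $\dim V=m$. Proposition 2.2 gives (ii). Every flat of dimension at most $m$ which is not a translate of $V$ is $P$-null. By Fubini's theorem, a.s. any $m+1$ observations are affinely independent, and any $m+2$ dependent ones span a translate of $V$. Some translate has positive mass, and so eventually contains $m+2$ observations. Thus $\hat V_n=V$ for all large $n$ a.s., and (iii) follows from Proposition 2.2.

Each of (ii) and (iii) implies (iv). Assume (iv), and choose a sample in that event for which Theorem 4.1 holds and $P_n\xrightarrow{w}P$. Along a subsequence there are $\mu_n$ with $\mu_n*P_n\xrightarrow{w}P$. Their characteristic functions tend to one near the origin, so $\mu_n\xrightarrow{w}\delta_0$ along the subsequence. Put $\mu_n:=\delta_0$ for the other $n$. Then (4.1) gives $\theta(P)=1$, which is (i). □

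## 5. Perturbations which do not shrink

By Corollary 4.2, dropping the condition $\mu_n\xrightarrow{w}\delta_0$ gives no new cases of consistency. It can nevertheless reduce the limiting distance. The first theorem bounds the gain, at every sample size.

**Theorem 5.1.** *For every law $P$ on $\mathbb R^k$, every $n\ge1$ and every $t>0$,*

$$\Pr{}^*\Big\{\inf_\mu|\mu*P_n-P|_{\mathscr B}<\frac{1-\theta(P)}e-\frac1n-t\Big\}\le2e^{-2nt^2},$$

*where $\Pr^*$ is outer probability and $\mu$ ranges over all probability measures. In particular,*

$$\liminf_{n\to\infty}\inf_\mu|\mu*P_n-P|_{\mathscr B}\ge(1-\theta(P))/e\quad a.s.$$

**Theorem 5.2.** *There are a singular continuous law $P$ and a fixed probability measure $\mu$ on $\mathbb R$ such that*

$$|\mu*P_n-P|_{\mathscr B}\to1/e\quad a.s.$$

For this $P$, every sequence $\mu_n\xrightarrow{w}\delta_0$ has limiting distance one. Placing the example on a coordinate axis shows that the factor $e$ is sharp in every dimension. When $\theta(P)=0$ the constant arises from $\int_{1/e}^1\mathrm ds/s=1$, as it does in the secretary problem (see Ferguson, 1989).

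### Proof of Theorem 5.1

Write $\theta:=\theta(P)$ and $\beta:=\theta/(e-1)$. The following inequality accounts for ties in rank.

**Lemma 5.3.** *If $0\le a<b\le a+\theta$, then $\int_a^b(s+\beta)^{-1}\,\mathrm ds\le(b-a)/b$.*

**Proof.** Put $x:=(b-a)/b\in(0,1]$. By the convexity of $x/(e^x-1)$,

$$\frac{a+\beta}b\ge1-x+\frac x{e-1}\ge\frac x{e^x-1}.$$

Therefore $(b+\beta)/(a+\beta)\le e^x$. □

Let $\Delta:=\sup_s|P_n\{u\le s\}-P\{u\le s\}|$. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's (1990) constant gives $\Pr\{\Delta>t\}\le2e^{-2nt^2}$. Put

$$G(s):=P\{u\lhd s\},\qquad G_n(s):=P_n\{u\lhd s\},$$

so that $G_n\le G+\Delta$.

Fix a sample to which Corollary 3.2 applies, and any $\mu$. Let $g\le1$ be the density of $(\mu*P_n)\wedge P$ with respect to $\mu*P_n$. Apply the corollary to $\rho_i(\mathrm dy):=g(X_i+y)\,\mu(\mathrm dy)$. Let $\sigma_i$ be the restriction of $\rho_i$ to $\{u(X_i)\lhd v\}$, and put $\pi:=n^{-1}\sum_i\sigma_i^{X_i}$. Then $\pi\le P$, and (3.2) gives

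$$w:=\|\pi\|\ge\|(\mu*P_n)\wedge P\|-1/n.\tag{5.1}$$

For each $y$, exactly $nG_n(v(y))$ indices satisfy $u(X_i)\lhd v(y)$. So (3.1) yields

$$\int\frac{\mathrm d\pi}{G_n(u)}\le\frac1n\sum_{i\le n}\int_{\{u(X_i)\lhd v\}}\frac{\mathrm d\mu}{G_n(v)}\le1.$$

Let $q$ be the quantile function of $P\circ u^{-1}$, and let $h\le1$ be the density of $\pi\circ u^{-1}$ with respect to $P\circ u^{-1}$. With the convention $0/0=0$, we have

$$\int_0^1h(q(s))\,\mathrm ds=w,\qquad\int_0^1\frac{h(q(s))}{G(q(s))+\Delta}\,\mathrm ds\le1.$$

If $q(s)\notin\mathscr T$, then $G(q(s))=P\{u<q(s)\}\le s$. Each value in $\mathscr T$ is taken by $q$ on an interval with endpoints $a<b\le a+\theta$. On this interval $h\circ q$ is constant and $G\circ q=b$, so we may apply Lemma 5.3 with endpoints $a+\Delta$ and $b+\Delta$. Altogether,

$$1\ge\int_0^1\frac{h(q(s))}{s+\Delta+\beta}\,\mathrm ds\ge\int_{1-w}^1\frac{\mathrm ds}{s+\Delta+\beta}.$$

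The second inequality holds because $0\le h\le1$ and the weight is decreasing. Thus $e(1-w+\Delta+\beta)\ge1+\Delta+\beta$, which implies $1-w\ge(1-\theta)/e-\Delta$. By (5.1),

$$|\mu*P_n-P|_{\mathscr B}\ge(1-\theta)/e-\Delta-1/n.$$

Since $\Delta$ does not depend on $\mu$, the theorem follows. □

### Proof of Theorem 5.2

For $0\le t\le1$ put $m_j(t):=\lceil2^{j(1+t)}\rceil\le4^j$. Let $\nu_t$ be the law of $\sum_{j\ge1}D_j2^{-j^3}$, where the $D_j$ are independent and uniform on $\{0,\ldots,m_j(t)-1\}$. Define

$$\mu:=\int_0^1\nu_t\,\mathrm dt,\qquad P:=e^{-1}\sum_{m\ge0}\frac{\nu_0*\mu^{*m}}{m!}.$$

Thus $P$ is the law of $X=Y_0+Y_1+\cdots+Y_N$. Here $N$ is Poisson with mean one and $Y_0$ has law $\nu_0$. For $i\ge1$, the variable $Y_i$ carries a uniform mark $t_i\in[0,1]$ and has conditional law $\nu_{t_i}$. The variables $N$, $Y_0$ and the pairs $(t_i,Y_i)$ are independent. With $R:=\max(0,t_1,\ldots,t_N)$, we have

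$$X=\sum_j\xi_j2^{-j^3},\qquad\xi_j\in\mathbb Z,\quad0\le\xi_j<(N+1)m_j(R).\tag{5.2}$$

An atom of $\nu_0$ would have mass at most $2^{-j}$ for every $j$, so $P$ is continuous. Given $N=m$, for each $l$ the possible values in (5.2) are covered by $(m+1)^l2^{l(l+1)}$ intervals of length $(m+1)\sum_{j>l}4^j2^{-j^3}$. The total length tends to zero, so $P$ is singular. Hence $\theta(P)=0$, and Theorem 5.1 gives the lower bound $1/e$.

For the upper bound consider the random measure

$$\kappa:=\int_R^1\nu_t^X\,\mathrm dt\ \le\ \mu^X.$$

Its mean assigns to a set $B$ the probability that $X+Y_{N+1}\in B$ and $t_{N+1}>R$. Given $N=m$, exchangeability shows that this probability is $(\nu_0*\mu^{*(m+1)})(B)/(m+1)$. Therefore

$$\mathbb E\kappa=P-e^{-1}\nu_0.\tag{5.3}$$

We next show that a single non-random measure dominates $\kappa$. Let $\Lambda:=\sum_{q\in\mathbb Q}c_q\mu^q$, with positive summable weights $c_q$. Let $q_l\in\mathbb Q$ be the $l$th partial sum in (5.2). Shifting a uniform variable on $m$ consecutive integers by an integer $\xi\ge0$ changes its law by at most $\xi/m$ in total variation. So for $t>R$,

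$$|\nu_t^X-\nu_t^{q_l}|_{\mathscr B}\le\sum_{j>l}\frac{\xi_j}{m_j(t)}\le2(N+1)\sum_{j>l}2^{-j(t-R)}\to0.$$

If $\Lambda(B)=0$, then for a.e. $t$ we have $\nu_t^q(B)=0$ for all rational $q$. The last display then gives $\kappa(B)=0$.

Thus $\kappa$ is a bounded random element of the separable space $L^1(\Lambda)$; it is measurable because each $\kappa(B)$ is. Generate the sample from independent copies $(X_i,R_i)$ of $(X,R)$, with corresponding measures $\kappa_i$. By (5.3) and the strong law in separable Banach spaces, $n^{-1}\sum_{i\le n}\kappa_i\to P-e^{-1}\nu_0$ in norm a.s. Since $\mu*P_n\ge n^{-1}\sum_{i\le n}\kappa_i$,

$$\liminf\|(\mu*P_n)\wedge P\|\ge1-e^{-1}\quad\text{a.s.}\qquad\square$$

## References

A.R. Barron, L. Györfi and E.C. van der Meulen, Distribution estimation consistent in total variation and in two types of information divergence, IEEE Trans. Inform. Theory 38 (1992) 1437–1454.

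L. Devroye, The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates, Ann. Statist. 11 (1983) 896–904.

L. Devroye and L. Györfi, No empirical probability measure can converge in the total variation sense for all distributions, Ann. Statist. 18 (1990) 1496–1499.

T.S. Ferguson, Who solved the secretary problem?, Statist. Sci. 4 (1989) 282–289.

P. Gaenssler and D. Rost, On uniform laws of large numbers for smoothed empirical measures, in: High Dimensional Probability II (Birkhäuser, Boston, 2000).

E. Giné and R. Nickl, Uniform central limit theorems for kernel density estimators, Probab. Theory Rel. Fields 141 (2008) 333–387.

B. Host, Mixing of all orders and pairwise independent joinings of systems with singular spectrum, Israel J. Math. 76 (1991) 289–298.

G.W. Mackey, Borel structure in groups and their duals, Trans. Amer. Math. Soc. 85 (1957) 134–165.

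P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab. 18 (1990) 1269–1283.

P. Mattila, Geometry of Sets and Measures in Euclidean Spaces (Cambridge Univ. Press, Cambridge, 1995).

C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics (Cambridge Univ. Press, Cambridge, 1989) pp. 148–188.

A. Saha and A. Ramdas, Density estimation with atoms, and functional estimation for mixed discrete-continuous data, arXiv:2508.01706 (2025).

T. Tao, Sumset and inverse sumset theory for Shannon entropy, Combin. Probab. Comput. 19 (2010) 603–639.

T. Tao and V. Vu, Additive Combinatorics (Cambridge Univ. Press, Cambridge, 2006).

J.L. Taylor, Measure Algebras, CBMS Regional Conf. Ser. in Math., Vol. 16 (Amer. Math. Soc., Providence, RI, 1973).

A.W. van der Vaart, Weak convergence of smoothed empirical processes, Scand. J. Statist. 21 (1994) 501–504.

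B.B. Winter, Strong uniform consistency of integrals of density estimators, Canad. J. Statist. 1 (1973) 247–253.

H. Yamato, Uniform convergence of an estimator of a distribution function, Bull. Math. Statist. 15 (1973) 69–78.

J.E. Yukich, A note on limit theorems for perturbed empirical processes, Stochastic Process. Appl. 33 (1989) 163–173.
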